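# Learning a k-variable Pattern by a Single Pattern under Arbitrary Distributions: Fair Patterns and Substitutions of Comparable Length

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives, for every constant $k$, a polynomial-time algorithm that finds a $k$-variable pattern best fitting a labelled sample. It applies when the variables are evenly spread through the pattern, and also when the substituted strings have comparable lengths. A *pattern* is a string of constants and variables, such as $p=0x_1x_21x_1x_2x_1$. Its language consists of the strings obtained by substituting constant strings for the variables. For instance, $x_1=10$ and $x_2=1$ give $0101110110$.

Kearns and Pitt [9] showed that $k$-variable patterns can be learned in Valiant's model [19] if the variables receive their values independently. Their hypothesis is a union of polynomially many patterns, and they ask what can be done under arbitrary distributions. We assume no independence, we output one pattern, and we do not assume that any pattern labels the examples correctly. We work in either of two settings, governed by a parameter $r$.

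**(A) Fair patterns, arbitrary substitutions.** A pattern is *$r$-fair* if each of its factors of length $r$ contains every variable that occurs in the pattern. The example above is 3-fair. We allow all concatenations of $r$ pieces, each of which is $r$-fair or uses at most one distinct variable. Nothing is assumed about the substitutions.

**(B) Arbitrary patterns, comparable lengths.** All $k$-variable patterns are allowed. For a given $s$, each substituted string must be empty or have length between $s/r$ and $s$. The hypothesis is read with the same restriction.

For constant $k$ and $r$, the algorithm learns properly and agnostically, under every distribution, in polynomial time. The number of examples is logarithmic in the lengths of the pattern and the strings. The algorithm also finds a longest pattern of the class that generates a given set of strings. With $r=O(\log n)$, setting (A) contains almost all patterns of length $n$ over a fixed alphabet, and the running time is quasi-polynomial.

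The analysis rests on a theorem about word equations. A system of equations is *independent* if none of them follows from the others. Whether the size of such a system is bounded in terms of the number of variables is a question going back to Culik and Karhumäki [4]. Independent systems are finite [1, 6], and Nowotka and Saarela [13] proved a constant bound for constant-free equations in three variables. For general $k$, the published bounds [7, 14] grow with the length of the equations and concern solutions of rank $k-1$. We prove the bound

$$(2r)^{O(k^3)}$$

for equations of any length, with constants, and for solutions of every rank, in two cases. In the first, every $r$ consecutive symbols include all the variables. In the second, the solutions that witness independence have lengths as in (B). It follows that a language over $k$ letters in which every $r$ consecutive letters include the whole alphabet has a test set whose size depends only on $k$ and $r$. Culik and Karhumäki [5] called this condition a fair distribution of letters, and we borrow their word.

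We do not settle the case in which both the patterns and the substitutions are unrestricted, for learning or for equations. Section 7 shows where the argument stops.

Angluin [2] found longest common patterns in polynomial time for one variable. Ko and Hua [10] showed that the direct extension of her method to two variables meets an NP-complete subproblem. Shinohara [17] treated patterns in which all occurrences of each variable precede those of the next. Miyano, Shinohara and Shinohara [11] obtained learning algorithms when the total number of variable occurrences is bounded. For fixed $k$, all three kinds of pattern lie in (A). In contrast, the variables of a fair pattern may alternate arbitrarily often. If $k$ is unbounded, patterns are not learnable under a standard complexity assumption [15]. Sample sizes for subclasses of patterns are studied in [12].

Our algorithm lists all the ways in which a pattern can match the sample. The list is short if every set of matches is implied by a bounded subset, which is a statement about independent systems. Following Saarela [14], we turn a word equation into a linear equation with polynomial coefficients. Gaussian elimination would multiply two long equations and destroy their structure.

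The main new step avoids this. We multiply a long equation by a polynomial chosen to open a gap in it, wider than any substituted string. The part below the gap is then an equation on its own. It is short, it holds for many solutions with different lengths at once, and it is safe to use as a pivot. The polynomial comes from a dimension count of the kind used in Padé approximation and in Tamari's proof of the Ore condition [18].

## 2 Definitions and Notation

We identify the finite alphabet $\Sigma$ with a set of positive integers. A *$k$-variable pattern* is a string over $\Sigma\cup\{x_1,\dots,x_k\}$. A *factor* is a contiguous substring. A *substitution* $h$ assigns strings of $\Sigma^*$, possibly empty, to the variables. It extends to patterns by fixing the constants.

In setting (A), $L(p)$ is the set of all strings $h(p)$. In setting (B), only substitutions obeying the length restriction are *allowed*, and $L(p)$ is formed from these. Throughout, $k$, $r$ and $s$ are positive integers. The constant hidden in $(2r)^{O(k^3)}$ is absolute.

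As in [9], the learner is given a bound $n$ on the length of the pattern. Let $P$ be the set of patterns of length at most $n$ that the setting permits. Let $N\ge 2$ bound both $n$ and the lengths of the examples.

**Definition 1** *An algorithm learns $P$ properly and agnostically if the following holds for every distribution on labelled strings of length at most $N$. Given $\epsilon$, $\delta$ and independent examples, with probability at least $1-\delta$ it outputs $q\in P$ such that the error of $L(q)$ exceeds the least error of any $L(p)$, $p\in P$, by at most $\epsilon$.*

This includes the model of [9], with separate sources of positive and negative examples: mix the sources equally and halve $\epsilon$.

**Definition 2** *A chain of length $t$ is a sequence of equations $p_j=q_j$ between patterns, with substitutions $h_j$ called witnesses $(1\le j\le t)$, such that*

$$h_j(p_j)\neq h_j(q_j),\qquad h_i(p_j)=h_i(q_j)\quad\text{for all } i>j.$$

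*It is an independent system if the equality holds for all $i\ne j$.*

A subsequence of a chain is a chain. The witnesses of a chain are distinct.

We use three facts about an equation in one variable whose sides are different patterns. They appear as Theorem 25, Theorem 6 and Lemma 7 in the arXiv version of [13], where the last two are quoted from earlier work.

1. If the set of solutions is finite, it has at most three elements.
2. If it is infinite, it equals $(uv)^*u$ for some $u,v$ with $uv$ primitive.
3. For any primitive $uv$, it contains all of $(uv)^+u$ or at most one element of that set.

**Lemma 1** *An independent system in at most one variable has at most four equations.*

**Proof:** With no variable there is only one possible witness. Suppose there are one variable and five equations. The first equation has four distinct solutions, so its solution set is some $(uv)^*u$. At least three of the witnesses $h_2,\dots,h_5$ therefore lie in $(uv)^+u$. Let $h_j$ be one of them. The other two solve the $j$th equation, so by the third fact $h_j$ solves it too. This is a contradiction. □

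## 3 The Algorithm LIST

The *count vector* of a pattern records its number of constants and the number of occurrences of each variable. It determines $|h(p)|$ for every $h$. In setting (B), a *layout* is one count vector. In setting (A), it is a list of $r$ count vectors, one for each piece, with empty pieces permitted. There are at most $(n+1)^{(k+1)r}$ layouts.

Fix a layout, and let $F\subseteq P$ be the set of patterns that conform to it. In setting (A) this includes the requirement that each piece with two or more distinct variables be $r$-fair.

Fix also a sample of $m$ strings. A *match* is a pair $(w,h)$, where $w$ is a sample string and $h$ is an allowed assignment of factors of $w$ to the variables occurring in the layout. There are at most $m(N+1)^{2k}$ matches. Let $M(p)$ be the set of matches with $h(p)=w$. This set determines which sample strings belong to $L(p)$. For a set $S$ of matches, put

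$$F(S)=\{p\in F: S\subseteq M(p)\}.$$

**Lemma 2** *The number of patterns in $F(S)$ with a given prefix can be computed in time polynomial in $|S|$, $|\Sigma|$, $r$ and $N^k$.*

**Proof:** We use Angluin's pattern automaton [2], with extra counters for fairness. The state after a prefix contains its count vector. This identifies the current piece and, for each $(w,h)\in S$, the current position in $w$. A symbol may be read if it is compatible with the layout and, for every match in $S$, its image occurs at that position.

In setting (A), the state also records for each variable how many symbols of the current piece have been read since that variable last occurred, or since the piece began. In a piece that must be fair, the counters of its variables must stay below $r$.

The automaton accepts when the layout is complete and every $w$ has been read to its end. It is deterministic and acyclic and has $N^{O(k)}$ states. Its accepting paths can be counted by dynamic programming. □

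If $F(S)\ne\emptyset$, let $cl(S)$ be the set of matches shared by all patterns in $F(S)$. Sets of this form are called *closed*. A match $\mu$ lies in $cl(S)$ exactly when $|F(S\cup\{\mu\})|=|F(S)|$, so closures can be computed by Lemma 2. Every set $M(p)$ is closed.

Algorithm LIST (Figure 1, at the end of the paper) generates the closed sets. It then computes, larger sets first,

$$e(C)=|F(C)|-\sum_{C'\supsetneq C,\ C'\text{ closed}} e(C'). \tag{1}$$

By induction, $e(C)$ is the number of $p\in F$ with $M(p)=C$.

**Lemma 3** *For each $p\in F$, LIST outputs some $q\in F$ with $M(q)=M(p)$. Its time on this layout is polynomial in $m$, $|\Sigma|$, $r$, $N^k$ and the number of closed sets.*

**Proof:** A closed set $C$ is reached from $cl(\emptyset)$ by adding its elements one at a time and taking closures, since all these closures stay inside $C$. So all closed sets are generated.

Equation (1) remains valid, with the same list of closed sets, when both $e$ and $|F(\cdot)|$ count only patterns having a given prefix. If $e(C)>0$, we can therefore extend a prefix one symbol at a time while keeping $e(C)$ positive. This ends with a pattern $q$ such that $M(q)=C$. □

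**Lemma 4** *Suppose that every independent system whose sides lie in $F$ and whose witnesses are allowed has at most $H$ equations. Then there are at most $(m(N+1)^{2k}+1)^H$ closed sets.*

**Proof:** Let $C$ be closed. Choose a minimal $S\subseteq C$ with $F(S)=F(C)$, so that $C=cl(S)$. Write $S=\{(w_1,h_1),\dots,(w_t,h_t)\}$ and fix $p\in F(S)$. By minimality, for each $j$ some $q_j\in F$ satisfies all matches of $S$ except the $j$th. The equations $p=q_j$, with witnesses $h_j$, are independent. Hence $t\le H$. □

The next two sections bound $H$.

## 4 Long Rows and Short Rows

We first describe a linear version of a chain, general enough to survive the elimination of an unknown. The parameters $k$, $r$ and $s$ are fixed.

Let $J$ be a nonempty finite ordered set, which will index the witnesses. Let $\ell_0,\dots,\ell_k$ be functions from $J$ to $\{0,\dots,s\}$. A *form* is an integer linear combination of these functions and the constant function 1. Two forms are equal if they agree on $J$. The forms make up a free abelian group $\Gamma$ of rank at most $k+2$, containing $\mathbb Z$ as the constants.

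We write the elements of the group ring $\mathbb Q[\Gamma]$ as finite sums $\sum c_\sigma z^\sigma$. This is a ring of Laurent polynomials, so it has no zero divisors. For $i\in J$, the rule $z^\sigma\mapsto z^{\sigma(i)}$ defines a ring homomorphism

$$ev_i:\mathbb Q[\Gamma]\to\mathbb Q[z,z^{-1}].$$

A nonempty subset $J'\subseteq J$ is *faithful* if no nonzero form vanishes on it. Restriction to a faithful subset leaves $\Gamma$ and its group ring unchanged. Restriction to an unfaithful subset lowers the rank of $\Gamma$.

Let $X$ be a set of at most $k+1$ *unknowns*. Suppose that for each $x\in X$ and $i\in J$ we are given a polynomial $U_{x,i}\in\mathbb Q[z]$ of degree less than $s$, possibly zero. A *row* is a vector $R\in\mathbb Q[\Gamma]^X$. Its *support* is the set of forms that occur as exponents in its entries. Its *value* at $i$ is

$$R[i]=\sum_{x\in X}ev_i(R_x)\,U_{x,i}.$$

A *track* is a finite sequence of forms in which each step adds either 1 (a *unit step*) or one of $\ell_0,\dots,\ell_k$ (a *long step*). We require that any segment containing $r$ long steps adds at least $s$, at every $i\in J$.

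A *frame* is a list of forms $\gamma_1,\dots,\gamma_d$ that includes $\ell_0,\dots,\ell_k$. Given a frame and a positive integer $v$, define

$$Box(v)=\Big\{c+\sum_{a=1}^d c_a\gamma_a:\ c,c_a\in\mathbb Z,\ |c_a|\le v\Big\},$$

$$Small(v)=\{\sigma\in Box(v): |\sigma(i)|\le vs\text{ for all } i\in J\}.$$

The constant $c$ is unrestricted, so $Box(v)$ is a union of at most $(2v+1)^d$ cosets of $\mathbb Z$.

**Definition 3** *A configuration of radius $\rho$, for a positive integer $\rho$, consists of the data above together with a row $R^j$ for each $j\in J$, such that:*

1. *every form in the frame takes its values in $[0,\rho s]$;*
2. *for each $j$ there are tracks $T,T'$ such that the support of $R^j$ lies in $(T\cup T')+Small(\rho)$;*
3. *$R^j[j]\ne0$, and $R^j[i]=0$ for all $i>j$.*

Restricting a configuration to a nonempty subset of $J$ gives a configuration.

We consider chains that satisfy one of the following conditions.

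**(a)** For all $i$ and $j$, every factor of length $r$ of $p_j$ or $q_j$ has an image under $h_i$ of length at least $\max_a|h_i(x_a)|$.

**(b)** For some $s$, every $h_i(x_a)$ is empty or has length in $[s/r,s]$.

**Lemma 5** *A chain of length $t\ge2$ satisfying (a) or (b) yields, for a suitable $s$, a configuration with $\rho=1$, $d=k+1$ and $|J|\ge t/2^k$.*

**Proof:** For a string $w=c_0c_1\cdots c_{l-1}$, let $\langle w\rangle=\sum_b c_bz^b$. Since letters are positive integers, $\langle w\rangle$ determines $w$. Also,

$$\langle ww'\rangle=\langle w\rangle+z^{|w|}\langle w'\rangle. \tag{2}$$

Take $X=\{0,\dots,k\}$ and the frame $\ell_0,\dots,\ell_k$.

In case (b), keep at least $t/2^k$ witnesses that erase the same variables, and delete those variables from the equations. Put $U_{0,i}=1$ and $\ell_0=0$. For $a\ge1$, put $U_{a,i}=\langle h_i(x_a)\rangle$ and $\ell_a(i)=|h_i(x_a)|$. Read a side of an equation from left to right, starting at the form 0. Take a unit step for each constant and the step $\ell_a$ for each $x_a$. Every long step is at least $s/r$, so this is a track.

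In case (a), at most one witness erases all the variables, and we discard it. Let $s_i=\max_a|h_i(x_a)|$ and $s=\prod_i s_i$. Let $g_i$ be $h_i$ followed by the injective map that repeats each letter $s/s_i$ times. Put $\ell_0(i)=s/s_i$ and $U_{0,i}=1+z+\dots+z^{\ell_0(i)-1}$. For $a\ge1$, put $U_{a,i}=\langle g_i(x_a)\rangle$ and $\ell_a(i)=|g_i(x_a)|$. This time a constant takes the long step $\ell_0$. By (a), each side again gives a track.

In both cases we build a row from each side. An occurrence of $x_a$ starting at the form $\pi$ adds $z^\pi$ to entry $a$. A constant $c$ starting at $\pi$ adds $cz^\pi$ to entry 0. By (2), the value of this row at $i$ encodes the image of the side under $h_i$ in case (b), and under $g_i$ in case (a). Let $R^j$ be the row of $p_j$ minus the row of $q_j$. Then $R^j[i]=0$ exactly when $h_i(p_j)=h_i(q_j)$. □

The rows of a configuration may be arbitrarily long. The next lemma extracts a short row from a long one. For a configuration of radius $\rho$ with $d$ frame forms, put

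$$K=3(k+1)2^{d+1}+1,\qquad \Theta=K+2\rho+3,\qquad v=\rho+r\Theta. \tag{3}$$

**Lemma 6** *In such a configuration, let $R\ne0$ be any row whose support lies in $(T\cup T')+Small(\rho)$ for two tracks $T,T'$. Suppose that $R[i]=0$ for all $i\in J$. Then there is a set $J'\subseteq J$ with*

$$|J'|\ge \frac{|J|}{4\,(2v^2(d+1))^{d+1}}$$

*for which one of the following holds.*

1. *The set $J'$ is unfaithful.*
2. *After restricting to $J'$ and adding to the frame at most one form, with values in $[0,vs]$, there is a row $A\neq0$ with support in $Small(2v)$ such that $A[i]=0$ for all $i\in J'$.*

**Proof:** Let $\pi$ be the first element of $T$ for which $\pi+Small(\rho)$ meets the support of $R$. Define $\pi'$ on $T'$ in the same way. If one track has no such element, replace it by the other.

Put $\Delta=\pi'-\pi$. Split $J$ into four classes, according to whether $\Delta(i)\ge0$ and whether $|\Delta(i)|<\Theta s$. Keep the largest class. Exchanging the tracks if necessary, we have $\Delta\ge0$ on it. If $\Delta<\Theta s$ on this class, add $\Delta$ to the frame.

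The frame now has $d'\le d+1$ forms, all with values in $[0,vs]$. Cut this range into $2v^2d'$ intervals of equal length. Let $J'$ be a largest subclass on which each frame form stays in one interval. It has the stated size, and

$$|\sigma(i)-\sigma(i')|\le s\qquad\text{for all }\sigma\in Box(2v)\text{ and } i,i'\in J'. \tag{4}$$

If $J'$ is unfaithful we are done, so assume that it is faithful.

Replace $R$ by $z^{-\pi}R$. Its support now meets $Small(\rho)$. Every form in the support can be written as

$$\tau+\eta\quad\text{or}\quad\Delta+\tau+\eta, \tag{5}$$

where $\eta\in Small(\rho)$ and $\tau$ is the sum of a segment of steps of a track. In particular, all these forms are at least $-\rho s$ on $J'$. Put $D=(K+\rho)s$.

**Claim 1.** *If $\sigma$ is in the support of $R$ and $\sigma(i)<D+3s$ for some $i\in J'$, then $\sigma\in Box(v)$.*

Write $\sigma$ as in (5). Since $D+3s+\rho s=\Theta s$ and $\Delta\ge0$, we have $\tau(i)<\Theta s$. Thus $\tau$ contains fewer than $r\Theta$ long steps. If $\Delta$ is present in (5), then also $\Delta(i)<\Theta s$, so $\Delta$ was added to the frame. Its coefficient is 1, and each other frame coefficient of $\sigma$ has absolute value at most $\rho+r\Theta=v$. This proves the claim.

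Fix $i_0\in J'$, and call $\sigma(i_0)$ the *weight* of $\sigma$.

**Claim 2.** *There is a nonzero $B\in\mathbb Q[\Gamma]$, whose exponents lie in $Box(v)$ and have weights in $[0,Ks)$, such that no entry of $BR$ has a term with weight in $[D,D+3s)$.*

Let $Q$ be the number of cosets of $\mathbb Z$ in $Box(v)$. Each coset has exactly one form of each integer weight. So we have $KsQ$ coefficients of $B$ to choose.

Consider an exponent $\beta+\sigma$ of weight less than $D+3s$, where $\beta$ is a possible exponent of $B$ and $\sigma$ is in the support of $R$. Since $\beta$ has nonnegative weight, Claim 1 gives $\sigma\in Box(v)$. Hence $\beta+\sigma\in Box(2v)$.

Now $Box(2v)$ is covered by the $2^{d'}$ translates $\sum_a\pm v\gamma_a+Box(v)$. It therefore contains at most $3s\,2^{d'}Q$ forms with weight in $[D,D+3s)$. Requiring their coefficients to vanish in every entry of $BR$ imposes at most

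$$(k+1)\,3s\,2^{d'}Q<KsQ$$

homogeneous linear conditions. A nonzero solution exists, which proves the claim.

Write $BR=A+A'$, where $A$ consists of the terms of weight less than $D$. All terms of $A'$ have weight at least $D+3s$.

The row $A$ is nonzero. Indeed, some entry $R_x$ has a term of weight at most $\rho s$. The part of least weight of $BR_x$ is the product of the parts of least weight of $B$ and $R_x$. This product is nonzero, and its weight is less than $Ks+\rho s=D$.

As shown in the proof of Claim 2, the support of $A$ lies in $Box(2v)$. Its weights lie in $[-\rho s,D)$. By (4), its values on $J'$ lie in $[-(\rho+1)s,D+s)$. So the support lies in $Small(2v)$.

Finally, fix $i\in J'$. Since every $U_{x,i}$ has degree less than $s$, all powers of $z$ in $A[i]$ are below $D+2s$.

We show that all powers of $z$ in $A'[i]$ are at least $D+2s$. Suppose that an exponent $\beta+\sigma$ of $A'$ has value less than $D+2s$ at $i$. By (4) we have $\beta(i)\ge-s$, so $\sigma(i)<D+3s$. Claim 1 gives $\beta+\sigma\in Box(2v)$. By (4) again, its weight is less than $D+3s$, which is impossible for a term of $A'$.

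Thus $A[i]$ and $A'[i]$ share no power of $z$. Their sum is $ev_i(B)R[i]=0$, so $A[i]=0$. □

## 5 The Elimination

The *potential* of a configuration is $|X|$ plus the rank of $\Gamma$. It is at most $2k+3$. It is at least 2, because the rows are nonzero and $\Gamma$ contains $\mathbb Z$.

**Lemma 7** *From a configuration with $|J|\ge2$, radius $\rho$ and $d$ frame forms, one obtains a configuration of smaller potential, with radius at most $3v$, at most $d+1$ frame forms, and at least $|J|/W$ indices. Here $v$ is given by (3), and*

$$W=8\,(2v^2(d+1))^{d+1}(4v+1)^{2(d+1)}.$$

**Proof:** We shrink $J$ three times. If the remaining set becomes unfaithful at any point, we stop and restrict to it, since the rank has dropped.

First remove the least index $j$, keeping at least half of $J$. The row $R^j$ is nonzero, and it stays nonzero on a faithful subset. Its value is zero at every remaining index.

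Next apply Lemma 6 to this row, obtaining $J'$ and $A$. Choose $x$ with $A_x\ne0$, and group the terms of $A_x$ by cosets of $\mathbb Z$:

$$A_x=\sum_{b=1}^{l} z^{\sigma_b}f_b(z),\qquad f_b\in\mathbb Q[z],\quad f_b(0)\ne0,\quad l\le(4v+1)^{d+1}.$$

If the integers $\sigma_1(i),\dots,\sigma_l(i)$ are distinct, the lowest term of $ev_i(A_x)$ cannot cancel. So $J'$ is covered by the set $\{i:ev_i(A_x)\ne0\}$ and the sets $\{i:\sigma_b(i)=\sigma_{b'}(i)\}$ for $b<b'$. There are at most $l^2$ sets in all, and we keep the largest.

Sets of the second kind are unfaithful. We may therefore assume that $ev_i(A_x)\ne0$ at every remaining index. Replace each remaining row $R$ by

$$\widetilde R=A_xR-R_xA.$$

Entry $x$ of $\widetilde R$ is zero, so $x$ can be removed from $X$. Since $A[i]=0$, we have $\widetilde R[i]=ev_i(A_x)R[i]$. This preserves the third condition of Definition 3. If $T,T'$ are the tracks of $R$, the support of $\widetilde R$ lies in

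$$(T\cup T')+Small(\rho)+Small(2v)\ \subseteq\ (T\cup T')+Small(3v).$$

The frame forms have values in $[0,vs]$. We thus have a configuration of radius $3v$ with one unknown fewer. The three reductions together divide $|J|$ by at most $W$. □

**Theorem 8** *A chain of word equations in $k$ variables, with constants, that satisfies (a) or (b) has length at most $(2r)^{O(k^3)}$.*

**Proof:** Start with the configuration of Lemma 5, and apply Lemma 7 until one index remains. The potential allows at most $2k+1$ applications. Throughout, $d\le3k+2$, and so $K=2^{O(k)}$.

Each application replaces $\rho$ by at most $9r\rho+3r(K+3)$. Thus $\rho$ and $v$ stay at most $(2r)^{O(k)}$, and every factor $W$ is at most $(2r)^{O(k^2)}$. The length of the chain is at most $2^k$ times the product of these factors. □

We record three consequences. A substitution is *$r$-balanced* if the lengths of any two of its nonempty values have ratio at most $r$. A *test set* for a language is a subset such that any two morphisms into a free monoid that agree on the subset agree on the language.

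**Corollary 9** *Each of the following is at most $(2r)^{O(k^3)}$:*

1. *the length of a chain in which every factor of length $r$ of every side contains all $k$ variables;*
2. *the length of a chain of constant-free equations in $k$ variables whose witnesses are $r$-balanced;*
3. *the size of a smallest test set for a language over $k$ letters in which every factor of length $r$ of every word contains all the letters.*

**Proof:** In the first case, condition (a) holds. In the second, keep at least a $2^{-k}$ fraction of the witnesses, all erasing the same variables, and delete those variables. Then (a) holds again.

For the third, choose words $w_1,w_2,\dots$ of the language, for as long as possible, together with morphisms $g_j,g'_j$ that agree on $w_1,\dots,w_{j-1}$ but not on $w_j$. Writing each $w_j$ in two disjoint copies of the alphabet gives a chain in $2k$ variables. When the process stops, the chosen words form a test set. It suffices to bound this chain.

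Let $w_b$ be its first word of length at least $r$. The part before $w_b$, or the whole chain if there is no such word, satisfies (a) vacuously. For $i>b$, let $c$ and $c'$ be the greatest lengths of a letter's image under $g_i$ and $g'_i$. Then

$$|w_b|\,c'\ge|g'_i(w_b)|=|g_i(w_b)|\ge\lfloor |w_b|/r\rfloor\, c\ge |w_b|\,c/(2r).$$

The same holds with $c$ and $c'$ exchanged. So every factor of length $2r^2$, on either side of an equation, has an image of length at least $2r\min(c,c')\ge\max(c,c')$. The part after $w_b$ thus satisfies (a) with parameter $2r^2$. Theorem 8 bounds both parts. □

## 6 Assembling the Learner

**Lemma 10** *In settings (A) and (B), the hypothesis of Lemma 4 holds for every layout with $H=(2r)^{O(k^3)}$.*

**Proof:** In setting (B), this is Theorem 8 under condition (b).

In setting (A), corresponding pieces of two patterns in $F$ have the same count vector. Hence a substitution makes the two patterns equal exactly when it makes each pair of corresponding pieces equal.

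Given an independent system, assign each equation to a piece in which its own witness fails. The equations assigned to one piece, restricted to that piece, form an independent system. If the piece has at most one distinct variable, Lemma 1 bounds this system. Otherwise all its sides are $r$-fair over the same set of variables, and the first part of Corollary 9 applies. Summing over the $r$ pieces gives the bound. □

**Theorem 11** *There is a bound $G=(2r)^{O(k^3)}$ such that the following hold in each of the settings (A) and (B).*

1. *Given $m$ labelled strings of length at most $N$, a pattern in $P$ that misclassifies the fewest of them can be found in time $(mN)^G|\Sigma|^{O(1)}$. So can a longest pattern in $P$ that generates all the strings, if one exists.*
2. *On strings of length at most $N$, the languages of the patterns in $P$ have VC dimension $O(G\log(GN))$.*
3. *For constant $k$ and $r$, the class $P$ is learned properly and agnostically, under every distribution, from*
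$$O\!\left(\frac{\log N+\log(1/\delta)}{\epsilon^2}\right)$$
*examples, in time polynomial in $N$, $|\Sigma|$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** By Lemmas 4 and 10, the total number of closed sets over all layouts is at most

$$(n+1)^{(k+1)r}\,(m(N+1)^{2k}+1)^H.$$

For a suitable $G$, this is at most $(mN)^G$, and by Lemma 3 LIST runs within the stated time. For every $p\in P$, it outputs a pattern of the same length that generates the same sample strings. Inspecting the output proves the first statement.

In particular, the patterns of $P$ cut at most $(mN)^G$ subsets out of any $m$ strings. If these strings are shattered, then $2^m\le(mN)^G$, so $m=O(G\log(GN))$. This is the second statement.

For a class of VC dimension $V$, minimizing the error on $O((V+\log(1/\delta))/\epsilon^2)$ examples gives error within $\epsilon$ of the optimum with probability at least $1-\delta$. See [16, Theorem 6.8], and [3] for the case of correct labels. The third statement follows from the first two. □

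Since the bounds are explicit in $r$, both restrictions can be relaxed at a quasi-polynomial cost.

**Corollary 12** *Fix $k$ and $\Sigma$. Proper agnostic learning under every distribution is possible in quasi-polynomial time, from a number of examples polylogarithmic in $N$ for fixed $\epsilon$ and $\delta$, for each of the following:*

1. *a class containing all but a $1/n$ fraction of the $k$-variable patterns of length $n$, with unrestricted substitutions;*
2. *all $k$-variable patterns, when the allowed substitutions are the $r$-balanced ones, for constant $r$.*

**Proof:** For the first, take $r=\lceil(k+|\Sigma|)\ln(kn^2)\rceil$, where $n\ge2$. A uniformly random pattern of length $n$ has a factor of length $r$ missing some variable with probability at most

$$kn\,e^{-r/(k+|\Sigma|)}\le 1/n.$$

Apply Theorem 11 in setting (A). Here $G$ is polylogarithmic in $n$.

For the second, consider the independent system in the proof of Lemma 4. Its witnesses have values of length at most $N$. Group them by the least power of two, $s$, that bounds all their lengths. There are $O(\log N)$ groups, and each satisfies (b) with parameter $2r$. So the proof of Theorem 11 applies with $H=O(\log N)$. □

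## 7 Conclusions and Future Research

For every constant number of variables, a single pattern can be learned in polynomial time, under any distribution and with arbitrary labels, if the pattern is piecewise fair or the substituted strings have comparable lengths. In both cases a bounded number of matches implies all the others.

Any further polynomial-time test on the values of the variables occurring in the pattern may be imposed, since it only removes matches and witnesses. We may forbid empty values, as Angluin does. We may also require one variable to be the reversal or a fixed homomorphic image of another. This accommodates a constant number of the derived variables considered by Kearns and Pitt, counted among the $k$.

The main remaining question is whether the dependence on $r$ can be removed from Theorem 8. By Lemmas 3 and 4, that would give a polynomial-time proper learner for all $k$-variable patterns. Our proof uses $r$ only in Claim 1, to limit the number of variable occurrences in a stretch as long as the longest substituted string. No such limit holds in general. For letters $a,b$, consider the equation

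$$\Big(\prod_{j=0}^{n-1}ba^j\Big)\,y'\;=\;y\,\Big(\prod_{j=0}^{n-1}b\,x\,a^j\Big).$$

For every $t$ it has the solution

$$x=a^t,\qquad y=\prod_{j=0}^{t-1}ba^j,\qquad y'=\prod_{j=n}^{n+t-1}ba^j.$$

For $t\le n$, the value of $y'$ covers $t$ occurrences of $x$. A general bound would have to handle equations of this kind.

Two smaller questions are whether the second part of Corollary 12 can be made polynomial, and how far the exponent $k^3$ can be reduced.

---

LIST$(w_1,\dots,w_m;\ n,k,r,\Sigma$, and $s$ in setting (B)$)$:

For each layout of total length at most $n$ with $F\ne\emptyset$:

1. Form all matches $(w_j,h)$.
2. Set $\mathcal C\leftarrow\{cl(\emptyset)\}$.
3. For each $C\in\mathcal C$ and each match $\mu$ with $F(C\cup\{\mu\})\ne\emptyset$, add $cl(C\cup\{\mu\})$ to $\mathcal C$. Repeat until nothing new is added.
4. Compute $e(C)$ for all $C\in\mathcal C$ by equation (1).
5. For each $C$ with $e(C)>0$:
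   - (a) Start with the empty prefix $q$.
   - (b) While $q$ is shorter than the layout requires, append a symbol for which $e(C)$, counted over patterns with the extended prefix, is still positive.
   - (c) Output $q$ together with the sample strings occurring in $C$.

Figure 1: Algorithm LIST
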